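# When a generated orientation field becomes an image: a 45° threshold for the Fourier gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative *a contrario* method of Desolneux draws a random orientation field, uniform outside the detected line segments, and turns it into an image by a Poisson reconstruction whose gradient amplitude is left to the user. We ask how well any image at all can match such a field.

Take $n$ pixels, independent uniform orientations and an angular tolerance $t\pi$. For $t\le 1/4$ and every linear discretization of the gradient, some image matches all the orientations with probability at most $\big(\frac12+\sqrt{2t(1-2t)}\big)^n$. On periodic grids of bounded aspect ratio, we prove that the Fourier gradient used in the reconstruction attains this exponential rate, and that for $t>1/4$ the probability tends to 1. Suppose next that the original gradients must be kept on rectangles covering a fraction $\alpha<1/3$ of the domain, evenly spread among the columns, and that $o(n)$ errors are allowed. The threshold then moves to $t=(1+\alpha)/(4(1-\alpha))$.

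The positive results concern real-valued images of unrestricted contrast. With finite differences, or with amplitudes in a fixed bounded range, no tolerance below 90° is enough. The main tool is a deterministic rank estimate for equations on the Fourier gradient.

**Keywords:** a contrario models, orientation fields, image reconstruction, maximum entropy, phase transition, Hermite interpolation.

## 1 Introduction

An *a contrario* detector reports the configurations of an image that a noise model is unlikely to produce. In [5], Desolneux showed that such a detector also defines a way of synthesizing images. For the Line Segment Detector (LSD) of [8], her method has three steps:

1. Detect the meaningful rectangles of an image $I^0$.
2. Sample an orientation field $\Theta$ from a distribution $Q_0$, derived from the maximum entropy principle, that tends to reproduce these detections. Outside the rectangles, the orientations are independent and uniform.
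3. Choose an amplitude $R$, and compute the image whose gradient is closest to the vector field defined by $R$ and $\Theta$.

The last step is a Poisson problem, as in [7] and [10], and it is solved with the discrete Fourier transform. Desolneux and Leclaire [6] later combined sampled orientations and Poisson reconstruction to invert SIFT-like descriptors. It is pointed out in [5] that an orientation field need not come from an image, and the best choice of $R$ is left as an open question. We know of no work that determines how much could be gained by a better amplitude, or by replacing the third step altogether.

Our goal is to find this limit. We first show that, for every linear gradient scheme and every tolerance below 45°, a typical uniform field is missed by every image on a positive fraction of the pixels (Theorem 1). At the LSD tolerance of 22.5°, this remains true under $Q_0$ when the rectangles cover at most a fixed fraction $\alpha<1/5$ of the domain.

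Our main result is that the Fourier gradient of [5] attains the limit, on all large grids of bounded aspect ratio. Above 45°, a typical uniform field is matched at every pixel by some real-valued image. Below 45°, we find the exact exponential rate of the probability of a match (Theorem 2). This gives the entropy that a generative model must give up if its background is to be matched by an image (Corollary 1). We also find the threshold, up to $o(n)$ errors, when evenly spread rectangles have to be kept exactly (Theorem 3). Both the Fourier scheme and the unrestricted contrast play a role: finite differences or bounded amplitudes rule out every tolerance below 90° (Proposition 4).

The closest earlier results belong to stochastic geometry. Our upper bound adapts the counting argument of Wendel [13] and Cover [4] to planar sectors, through the conic kinematic formula [2]. If the space of gradients were a uniformly random $n$-dimensional subspace of $\mathbb R^{2n}$, a transition at 45° would follow from the theorem of Amelunxen, Lotz, McCoy and Tropp [3]. But this space is fixed and far from general position: the gradient of a one-pixel image vanishes outside one row and one column. As finite differences show, the prediction of the random model can fail for gradients.

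The main work is therefore to prove that equations on the Fourier gradient are almost independent (Proposition 2). In multivariate interpolation, such statements are usually obtained by moving generic nodes to a special position [1]. Our nodes cannot move, so we deform the derivative instead, using its behaviour under a shift of frequencies. To pass from almost independence to independence, we borrow an idea from coding theory, where lower bounds on supports turn the recovery of most erased symbols into the recovery of all of them (see [12] and especially [9]).

Section 2 gives the bounds that hold for every scheme. Section 3 treats the Fourier gradient, and Section 4 discusses what remains open.

## 2 Limits common to all reconstruction methods

### 2.1 Framework and notations

The domain is the periodic grid $\Omega=\mathbb Z_M\times\mathbb Z_N$. We put $n=MN$ and $L=\min(M,N)$. A *row* is obtained by fixing $x_2$ and has $M$ pixels. A *column* is obtained by fixing $x_1$ and has $N$ pixels. All limits are taken as $n\to\infty$ with $M/N$ bounded away from $0$ and $\infty$.

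An image is any $u\in\mathbb R^\Omega$, and a *gradient scheme* is any linear map $\nabla=(\partial_1,\partial_2):\mathbb R^\Omega\to(\mathbb R^2)^\Omega$. A level line of orientation $\theta$ corresponds to the gradient direction $e(\theta)=(\sin\theta,-\cos\theta)$. Throughout, $t\in(0,1/2)$ is fixed, and $K(\theta)$ is the open sector of nonzero vectors making an angle less than $t\pi$ with $e(\theta)$.

**Definition 1.** *An image $u$* follows *the field $\theta$ at the pixel $x$ if $\nabla u(x)\in K(\theta(x))$. Otherwise it* misses *$x$. For a set $W$ of images and a set $A\subset\Omega$, we write $\mathrm{err}(W,A)$ for the least number of pixels of $A$ missed by an image of $W$.*

Let $T$ be the union of the detected rectangles. The class $\mathcal Q$ of [5] consists of the distributions under which each rectangle has, with probability at least $1/2$, at least as many aligned points as in $I^0$. Alignment is measured at the precision $\pi/8$. We use only three facts about this model:

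- Membership in $\mathcal Q$ depends only on the law of $\Theta$ on $T$.
- Under $Q_0\in\mathcal Q$, the angles are independent, with densities at most $4/\pi$.
- Under $Q_0$, the angles outside $T$ are uniform.

When $T=\emptyset$, the distribution $Q_0$ is the independent uniform distribution $U$. For $A\subset\Omega\setminus T$, we set
$$F(W,A)=\mathbb P_{Q_0}[\mathrm{err}(W,A)=0].$$

We will answer the following questions.

- Question 1: Which tolerances are out of reach, whatever the amplitude?
- Question 2: Are the others reached by the Fourier gradient? How much entropy is lost when only fields that can be followed are allowed?
- Question 3: What changes if the detected segments must be kept?

The answers involve the functions
$$g(s)=t+\frac s2+\Big(\frac12-t\Big)s^2,\qquad c(t)=g'(1)=\frac32-2t,$$
and
$$\rho(t)=\frac12+\sqrt{2t(1-2t)}\ \text{ for } t\le\frac14,\qquad \rho(t)=1\ \text{ for } t>\frac14 .$$
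For $t\le1/4$, the number $s_*=\sqrt{2t/(1-2t)}$ lies in $(0,1]$ and satisfies $g(s_*)/s_*=\rho(t)$.

### 2.2 From angular constraints to linear equations

Let $\mu=(\mu_0,\mu_1,\mu_2)$ be a probability vector. A random subspace of $\mathbb R^2$ *has law $\mu$* if it is the whole plane with probability $\mu_0$, a uniformly distributed line with probability $\mu_1$, and $\{0\}$ with probability $\mu_2$. Its mean codimension is $\bar c(\mu)=\mu_1+2\mu_2$. The law associated with our sectors is
$$\mu^t=\Big(t,\ \frac12,\ \frac12-t\Big),\qquad \bar c(\mu^t)=c(t).$$

By a *cone* we mean a convex set that is stable under multiplication by positive numbers. It may be empty, and it need not contain $0$. The next lemma is a planar case of the kinematic formula [2].

**Lemma 1.** *Let $\Gamma\subset\mathbb R^2$ be a cone, let $\vartheta$ be a uniform angle, and let $E$ have law $\mu^t$. Then*
$$\mathbb P\big[\Gamma\cap\overline{K(\vartheta)}\ne\emptyset\big]=\mathbb P[\Gamma\cap E\neq\emptyset].$$
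*If $\Gamma$ is open, the closed sector may be replaced by $K(\vartheta)$.*

*Proof.* Both sides are $0$ if $\Gamma$ is empty, and both are $1$ if $0\in\Gamma$. Otherwise the directions of $\Gamma$ form an arc of some length $a\in[0,\pi]$. The left side is then $(a+2t\pi)/2\pi$, and the right side is $t+\frac12\cdot\frac a\pi$. Finally, an open set meets a sector if and only if it meets its closure. □

Let $W$ be a linear space of images, and let $(E_y)_{y\in A}$ be subspaces of $\mathbb R^2$. We call a pixel $x\in A$ *free* if $u\mapsto\nabla u(x)$ maps the space
$$\{u\in W:\ \nabla u(y)\in E_y\text{ for all }y\in A\setminus\{x\}\}$$
onto $\mathbb R^2$. This property does not depend on $E_x$.

**Proposition 1.** *Consider any gradient scheme, a linear space $W$ of images and a set $A\subset\Omega\setminus T$. Let $(E_x)_{x\in A}$ be independent with law $\mu^t$. Then:*

1. *$F(W,A)\le s^{-\dim W}g(s)^{|A|}$ for every $s\in(0,1]$.*
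2. *$F(W,A)\ge\mathbb P[\text{all pixels of }A\text{ are free}]$.*
3. *$\mathbb E[\mathrm{err}(W,A)]\le\sum_{x\in A}\mathbb P[x\text{ is not free}]$.*

*Proof.* We prove the first two points by induction on $|A|$, for all $W$ at once. They hold for $A=\emptyset$, where $F=1$. Otherwise fix $x\in A$, and put
$$A'=A\setminus\{x\},\qquad \phi(u)=\nabla u(x),\qquad W_E=W\cap\phi^{-1}(E).$$
Condition on the angles in $A'$. The images of $W$ that follow $\Theta$ on $A'$ form a cone that is open in $W$. Its image $\Gamma$ under $\phi$ is a cone that is open in $\phi(W)$.

If $\phi(W)=\mathbb R^2$, Lemma 1 gives
$$F(W,A)=\mathbb E\big[F(W_{E_x},A')\big].\tag{1}$$
Here $\dim W_{E_x}=\dim W-\operatorname{codim}E_x$ and $\mathbb E[s^{\operatorname{codim}E_x}]=g(s)$, so point 1 follows by induction. Given $E_x$, a pixel of $A'$ is free for $(W,A)$ exactly when it is free for $(W_{E_x},A')$. Hence (1) also gives point 2.

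If $\phi(W)\neq\mathbb R^2$, then $x$ is never free and point 2 is trivial. When $\phi(W)=\{0\}$, we have $F(W,A)=0$. When $\phi(W)$ is a line, $\Gamma$ is empty, a half-line or the whole line. The open sector meets it with probability $0$, $t$ or $2t$ respectively. Therefore
$$F(W,A)=tF(W,A')+tF(W_{\{0\}},A')\le (t+ts)\,s^{-\dim W}g(s)^{|A|-1}.$$
Since $t+ts\le g(s)$, point 1 holds in this case too.

For point 3, let $G_x$ be the event that some $u_x\in W$ satisfies
$$\nabla u_x(x)\in K(\Theta(x))\quad\text{and}\quad\nabla u_x(y)\in\overline{K(\Theta(y))}\ \text{ for all }y\in A\setminus\{x\}.$$
Replace the closed sectors by the subspaces $E_y$, one pixel at a time. Each replacement preserves the probability of the event: apply Lemma 1 to the set of values $\nabla u(y)$ allowed by all the other current constraints. After the last replacement, the event holds whenever $x$ is free. Thus $\mathbb P[G_x]\ge\mathbb P[x\text{ is free}]$.

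Now add the images $u_x$ over all $x$ for which $G_x$ holds. Since $K+\overline K\subset K$, the sum follows $\Theta$ at each of these pixels. □

### 2.3 What no amplitude can achieve

**Theorem 1.** *The following statements hold for every gradient scheme.*

1. *Under $U$, the probability that some image follows $\Theta$ everywhere is at most $\rho(t)^n$.*
2. *Let $d\geq0$ and $\beta>0$ satisfy $d<c(t)\beta$. There is $\delta=\delta(t,d,\beta)>0$ such that, for every linear space $W$ with $\dim W\le dn$ and every $A\subset\Omega\setminus T$ with $|A|\ge\beta n$,*
$$\mathbb P_{Q_0}[\mathrm{err}(W,A)\le\delta n]\le e^{-\delta n}.$$
*In particular, this applies to $W=\mathbb R^\Omega$ and $A=\Omega\setminus T$ when $t<1/4$ and $|T|\le\alpha n$ for a fixed $\alpha<(1-4t)/(3-4t)$.*

*Proof.* The first point is trivial for $t>1/4$. For $t\le 1/4$, take $s=s_*$ in Proposition 1.

For the second, let $h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. If $\delta<1/2$, there are at most $e^{nh(\delta)}$ choices for a set of at most $\delta n$ missed pixels. Proposition 1 gives
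$$\mathbb P_{Q_0}[\mathrm{err}(W,A)\le\delta n]\le\Big(e^{h(\delta)}s^{-d}g(s)^{\beta-\delta}\Big)^n.\tag{2}$$
The function $s\mapsto s^{-d}g(s)^\beta$ equals $1$ at $s=1$, with derivative $c(t)\beta-d>0$. Fix $s<1$ at which it is less than $1$, and then take $\delta$ small. The last assertion is the case $d=1$, $\beta=1-\alpha$. □

The theorem ranges over all images, so it covers every amplitude $R$, even one chosen after seeing $\Theta$. For example, take $t=1/8$, $T=\emptyset$, $s=1/\sqrt3$ and $\delta=0.01$ in (2). Except with probability at most $e^{-0.007n}$, every image then misses more than 1% of the pixels.

## 3 The Fourier gradient attains the limits

On $\mathbb Z_\ell$, let $D$ be the Fourier multiplier $2i\pi\xi/\ell$, with centred frequencies $|\xi|<\ell/2$. For even $\ell$, the multiplier at $\xi=\ell/2$ is $0$. Equivalently, $Df$ samples the derivative of the trigonometric interpolant of $f$, in which the frequency $\ell/2$ is represented by $\cos\pi x$. The matrix $D$ is real and antisymmetric.

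In Sections 3.1 to 3.3, $\partial_1$ is $D$ acting on the rows and $\partial_2$ is $D$ acting on the columns. This is the gradient used for the reconstruction in [5, Section 3.3].

### 3.1 The rank of a system of gradient equations

Given subspaces $E=(E_x)_{x\in\Omega}$ of $\mathbb R^2$, consider the linear system
$$\nabla u(x)\in E_x\quad\text{for all }x\in\Omega.\tag{3}$$
The pixel $x$ contributes $c_x=\operatorname{codim}E_x$ equations. Let $C_j$ be the sum of the $c_x$ over the column $j$, and put
$$\Delta=\frac{3n}{\sqrt M}+M=O(n^{3/4}).$$
The following estimate involves no randomness.

**Proposition 2.** *If no $E_x$ is the line $\mathbb R\times\{0\}$, the system (3) has rank at least*
$$\sum_{j\in\mathbb Z_M}\min(N,C_j)-\Delta .$$

*Proof.* We may compute ranks over $\mathbb C$. The system can be written
$$\partial_1u(x)+a_x\partial_2u(x)=0\ \text{ if }c_x\ge1,\qquad \partial_2u(x)=0\ \text{ if }c_x=2,\tag{4}$$
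for suitable numbers $a_x$. For $z\in\mathbb C$, let $\Lambda(z)$ be the matrix of (4) with $\partial_1$ replaced by $\partial_1+z\,\mathrm{Id}$. Let $r$ be the largest rank of $\Lambda(z)$ over all $z$. We first bound $r$ from below, and then compare it with the rank of $\Lambda(0)$.

*Large $z$.* Divide the equations of the first kind by $z$, and let $z\to\infty$. The limiting system is
$$u(x)=0\ \text{ if }c_x\ge1,\qquad\partial_2u(x)=0\ \text{ if }c_x=2.$$
By lower semicontinuity, its rank is at most $r$. It splits into one system per column.

On a column, restrict to functions with frequencies $|\xi|<N/2$. They form a space of dimension $N'\ge N-1$, and they can be written $\zeta^{-(N'-1)/2}P(\zeta)$ with $\zeta=e^{2i\pi x_2/N}$ and $\deg P<N'$. The equations say that $P$ vanishes to order at least $c_x$ at the root of unity corresponding to $x$. These are Hermite interpolation conditions at distinct points, so their rank is $\min(N',C_j)$. Hence
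$$r\ge\sum_j\min(N,C_j)-M.\tag{5}$$

*Shifting the frequencies.* Let $X$ be multiplication by $e^{2i\pi x_1/M}$, and put $z_k=2i\pi k/M$. The operator $X$ commutes with $\partial_2$. Moreover $X^{-1}\partial_1X-\partial_1-z_1\mathrm{Id}$ is a Fourier multiplier that vanishes except for at most two values of $\xi_1$, at the end of the frequency interval. Its rank is therefore at most $2N$. By telescoping,
$$\operatorname{rank}\big(X^{-k}\partial_1X^k-\partial_1-z_k\mathrm{Id}\big)\le 2kN\qquad(k\geq 0).$$
In (4), substitute $X^ku$ for $u$, and divide the equations at $x$ by $e^{2i\pi kx_1/M}$. This preserves the rank, and its only effect is to replace $\partial_1$ by $X^{-k}\partial_1X^k$. It follows that
$$\operatorname{rank}\Lambda(0)\ge\operatorname{rank}\Lambda(z_k)-2kN.\tag{6}$$

*Choosing $k$.* Take an $r\times r$ minor of $\Lambda(z)$ that is not identically zero. It is a polynomial in $z$ of degree at most $r\le n$. A determinant vanishes to an order at least the corank of its matrix, so this minor vanishes at $z_k$ to order at least $r-\operatorname{rank}\Lambda(z_k)$. The points $z_0,\dots,z_{\lfloor\sqrt M\rfloor}$ are distinct. Thus, for some $k\le\sqrt M$,
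$$r-\operatorname{rank}\Lambda(z_k)\le n/\sqrt M.$$
For this $k$ we also have $2kN\le2n/\sqrt M$. Together with (5) and (6), this proves the proposition. □

We will use the proposition in dual form. A field $w:\Omega\to\mathbb R^2$ is *divergence-free* if $\partial_1w_1+\partial_2w_2=0$. By antisymmetry, this means that $\sum_x\langle w(x),\nabla u(x)\rangle=0$ for every image $u$. The linear relations among the equations (3) are therefore the divergence-free fields with $w(x)\perp E_x$ for all $x$.

Let $\nu(E)$ be the dimension of this space of relations. It equals $\sum_jC_j$ minus the rank of (3). Under the hypothesis of Proposition 2, which our random subspaces satisfy almost surely, we get
$$\nu(E)\le\sum_j(C_j-N)_++\Delta.\tag{7}$$
The same duality, for $W=\mathbb R^\Omega$ and $A=\Omega$, gives
$$x\text{ is not free}\iff\text{some divergence-free }w\text{ has }w(x)\ne0\text{ and }w(y)\perp E_y\text{ for all }y\neq x.\tag{8}$$

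### 3.2 The threshold and the entropy

When the mean number of equations per pixel is less than one, (7) leaves only $O(n^{3/4})$ relations. We now remove the remaining ones.

**Proposition 3.** *Let $\mu$ have positive entries and $\bar c(\mu)<1$. Let $(E_x)_{x\in\Omega}$ be independent with law $\mu$, and take $W=\mathbb R^\Omega$. There is $\kappa>0$ such that, for large $n$, all pixels are free with probability at least $1-e^{-\kappa L}$.*

*Proof.* We need the following uncertainty principle, which is proved in Appendix A.

**Lemma 2.** *The divergence-free fields supported in a given set of $k$ pixels form a space of dimension at most $72k^2/n+4k/L$.*

Define the support of a space of fields as the union of the supports of its elements. By the lemma, a space of divergence-free fields of dimension $d\ge1$ has a support of size at least
$$\sigma(d)=\min\Big(\frac{\sqrt{dn}}{12},\frac{dL}8\Big)\ge\frac L{12}.\tag{9}$$

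Choose $\varepsilon>0$ so small that
$$\mu'=\big(1-e^\varepsilon(\mu_1+\mu_2),\,e^\varepsilon\mu_1,\,e^\varepsilon\mu_2\big)$$
is a probability vector with $\bar c(\mu')<1$. Start from independent subspaces $E'_y$ of law $\mu'$. Give each pixel an independent exponential clock of rate $1$, and replace its subspace by $\mathbb R^2$ when the clock rings. At time $\varepsilon$, the subspaces are independent with law $\mu$, and we take them as $E$.

By Hoeffding's inequality, all the column sums of $E'$ are at most $N$, except with probability at most $M\exp(-N(1-\bar c(\mu'))^2/2)$. Fix such an $E'$. By (7), $\nu(E')\le\Delta$.

Fix also a pixel $x$. Let $Z_\tau$ be the space of divergence-free fields that are orthogonal, at every $y\ne x$, to the subspace present at $y$ at time $\tau$. This space decreases with $\tau$, and $\dim Z_0\le d_0:=\lfloor\Delta\rfloor+2$. Let $\tau_x$ be the first time at which it equals $\{0\}$. By (8), $x$ is free for $E$ if $\tau_x\le\varepsilon$.

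Assume $L\ge24$. While $\dim Z_\tau=d\ge1$, the support of $Z_\tau$ contains at least $\lambda_d:=\sigma(d)/2$ pixels other than $x$. None of their clocks has rung, because a ring at $y$ forces $w(y)=0$. The space stays unchanged until one of these clocks rings, and its dimension then drops. Thus each dimension $d$ is visited at most once, and given the past, the time spent there is exponential with rate at least $\lambda_d$.

Put $\lambda=L/48$, so that $\lambda\le\lambda_d/2$ by (9). Successive conditioning gives
$$\mathbb E\big[e^{\lambda\tau_x}\big]\le\prod_{d=1}^{d_0}\Big(1-\frac\lambda{\lambda_d}\Big)^{-1}\le\exp\Big(2\lambda\sum_{d=1}^{d_0}\frac1{\lambda_d}\Big).$$
Moreover
$$\sum_{d=1}^{d_0}\frac1{\lambda_d}\le\sum_{d=1}^{d_0}\Big(\frac{24}{\sqrt{dn}}+\frac{16}{dL}\Big)\le48\sqrt{\frac{d_0}n}+\frac{16(1+\log d_0)}L\longrightarrow0 .$$
For large $n$, Markov's inequality yields $\mathbb P[\tau_x>\varepsilon]\le e^{-\lambda\varepsilon/2}$. A union bound over the $n=O(L^2)$ pixels ends the proof. □

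We can now answer Question 2.

**Theorem 2.** *For the Fourier gradient, let $F_n(t)$ be the probability under $U$ that some image follows $\Theta$ at every pixel.*

1. *If $1/4<t<1/2$, there is $\kappa>0$ such that $F_n(t)\ge1-e^{-\kappa L}$ for large $n$.*
2. *If $0<t\le1/4$, then*
$$\lim_{n\to\infty}F_n(t)^{1/n}=\frac12+\sqrt{2t(1-2t)} .$$

*Proof.* If $t>1/4$, then $\bar c(\mu^t)=c(t)<1$. The first statement follows from Proposition 3 and point 2 of Proposition 1.

Now let $t\le1/4$. The upper bound is in Theorem 1. For $0<s<s_*$, consider the tilted law
$$\tilde\mu=\frac1{g(s)}\Big(t,\ \frac s2,\ \Big(\frac12-t\Big)s^2\Big).$$
We have $\tilde\mu_2<\tilde\mu_0$, which is equivalent to $\bar c(\tilde\mu)<1$. Also $\bar c(\tilde\mu)\to1$ as $s\uparrow s_*$. The density of $(\mu^t)^{\otimes n}$ with respect to $\tilde\mu^{\otimes n}$ is $g(s)^ns^{-\sum_xc_x}$. By Proposition 1,
$$F_n(t)\ge g(s)^n\,\mathbb E_{\tilde\mu}\Big[s^{-\sum_xc_x}\,\mathbb 1_{\text{all pixels are free}}\Big].$$
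Under $\tilde\mu$, all pixels are free with probability tending to $1$, by Proposition 3, and $\frac1n\sum_xc_x\to\bar c(\tilde\mu)$ in probability. Therefore
$$\liminf_{n\to\infty} F_n(t)^{1/n}\ge g(s)\,s^{-\bar c(\tilde\mu)}.$$
Letting $s\uparrow s_*$ gives $g(s_*)/s_*=\rho(t)$. □

This rate measures how much of the differential entropy $H$ of the model of [5] is compatible with images.

**Corollary 1.** *Assume $|T|=o(n)$, and use the Fourier gradient. Consider the distributions $Q\in\mathcal Q$ under which, almost surely, some image follows $\Theta$ at every pixel outside $T$. The supremum of their entropies is*
$$n\log\big(2\pi\rho(t)\big)+o(n),$$
*whereas $H(Q_0)=n\log(2\pi)+o(n)$.*

*Proof.* The estimate of $H(Q_0)$ follows from the bound on its densities in Section 2.1.

The entropy of a distribution is at most the logarithm of the volume of any set that carries it. Here this volume is $(2\pi)^nF(\mathbb R^\Omega,\Omega\setminus T)$. For $t\le1/4$, Proposition 1 bounds it by $(2\pi\rho(t))^ng(s_*)^{-|T|}$. For $t>1/4$, it is at most $(2\pi)^n$. This proves the upper bound.

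For the lower bound, start from the uniform distribution on the fields that can be followed everywhere. By Theorem 2, its entropy is $n\log(2\pi\rho(t))+o(n)$. Taking its marginal on $\Omega\setminus T$ lowers the entropy by at most $|T|\log(2\pi)$. The product of this marginal with the marginal of $Q_0$ on $T$ belongs to $\mathcal Q$, is admissible, and has the required entropy. □

At the LSD tolerance, $\rho(1/8)=(2+\sqrt3)/4$, and the loss is about $0.10$ bit per pixel. It tends to one bit per pixel as $t\to0$.

### 3.3 Keeping the detected segments

We now require $\nabla u=\nabla I^0$ on $T$. Each rectangle then keeps its exact number of aligned points, measured with the Fourier gradient. The admissible images form the affine space $I^0+W_T$, where
$$W_T=\{v:\nabla v=0\text{ on }T\}.$$

**Definition 2.** *A sequence of sets $S\subset\Omega$ is* evenly spread with density $\alpha$ *if*
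$$\sum_{j\in\mathbb Z_M}\Big|\,|S\cap\text{column }j|-\alpha N\Big|=o(n).$$

In particular, any set of $o(n)$ pixels is evenly spread with density $0$.

**Theorem 3.** *Use the Fourier gradient. Let $T$ and $A\subset\Omega\setminus T$ be deterministic and evenly spread, with densities $\alpha\ge0$ and $\beta>0$. Let $I^0$ be arbitrary, and let $\Theta$ have law $Q_0$.*

1. *If $2\alpha+(\frac32-2t)\beta<1$, then $\mathbb E[\mathrm{err}(I^0+W_T,A)]=o(n)$.*
2. *If $2\alpha+(\frac32-2t)\beta>1$, there is $\delta>0$ such that, for large $n$, $\mathrm{err}(I^0+W_T,A)>\delta n$ with probability at least $1-e^{-\delta n}$.*

*Proof.* For the first point, take $E_x=\{0\}$ on $T$, independent $E_x$ of law $\mu^t$ on $A$, and $E_x=\mathbb R^2$ elsewhere. With these conventions, (8) describes the pixels of $A$ that are not free for $(W_T,A)$.

Choose $\varepsilon\in(0,1)$ with $2\alpha+(c(t)+2\varepsilon t)\beta<1$. At each $x\in A$ with $E_x=\mathbb R^2$, replace $E_x$ by $\{0\}$ with probability $\varepsilon$, independently. Let $E'$ be the result, and let $C'_j$ be its column sums.

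The mean codimension on $A$ is now $c(t)+2\varepsilon t$. Since $T$ and $A$ are evenly spread, $\sum_j(\mathbb E[C'_j]-N)_+=o(n)$. Each $C'_j$ has variance at most $N$. By (7),
$$\mathbb E[\nu(E')]\le o(n)+M\sqrt N+\Delta=o(n).$$

Carry out the replacements one at a time. The space of relations can only grow. Before the replacement at $x$, every relation vanishes at $x$. If $x$ is not free for $E$, then by (8) some relation does not vanish at $x$ afterwards. Hence $\nu(E')$ is at least the number of replaced pixels that are not free for $E$.

A pixel of $A$ is replaced with probability $\varepsilon t$, independently of whether it is free. Consequently
$$\varepsilon t\sum_{x\in A}\mathbb P[x\text{ is not free}]\le\mathbb E[\nu(E')]=o(n).$$
Point 3 of Proposition 1 now gives $\mathbb E[\mathrm{err}(W_T,A)]=o(n)$. Finally, the sectors are open. So for $v\in W_T$ and $\lambda$ large enough, $I^0+\lambda v$ follows $\Theta$ wherever $v$ does.

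For the second point, apply Proposition 2 with $E_x=\{0\}$ on $T$ and $E_x=\mathbb R^2$ elsewhere. It gives
$$\dim(W_T+\mathbb RI^0)\le(1-2\alpha)_+\,n+o(n).$$
Since $(1-2\alpha)_+<c(t)\beta$, point 2 of Theorem 1 applies to this linear space, which contains $I^0+W_T$. □

Thus a kept pixel uses two of the $n$ degrees of freedom of the image, and a followed pixel uses $\frac32-2t$ of them. For $A=\Omega\setminus T$ and $\alpha<1/3$, the critical tolerance is
$$t_c(\alpha)=\frac{1+\alpha}{4(1-\alpha)}.$$
For $t=1/8$ and $|T|=o(n)$, the critical density of a prescribed, evenly spread set $A$ is $4/5$.

### 3.4 Finite differences and bounded amplitudes

We end with two situations in which the conclusion of Theorem 2 fails for every $t<1/2$.

**Proposition 4.** *Let $0<t<1/2$ and let $\Theta$ have law $U$. In each case below, there is $\delta>0$ such that the statement holds with probability tending to $1$.*

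1. *Let $\partial_iu(x)=\sum_yk_i(y)u(x+y)$, where $k_1,k_2$ are fixed finitely supported kernels, not both zero. Then every image misses at least $\delta n$ pixels.*
2. *Use the Fourier gradient and fix $B\ge1$. Then every image with $\|\nabla u\|\le B$ everywhere has at least $\delta n$ pixels that are missed or at which $\|\nabla u\|<1$.*

*Proof.* In both cases there is a nonzero summable field $w:\mathbb Z^2\to\mathbb R^2$, independent of $M$ and $N$, such that every image, extended periodically, satisfies
$$\sum_{y\in\mathbb Z^2}\langle w(y),\nabla u(x+y)\rangle=0\quad\text{for all }x.\tag{10}$$
In the first case take $w=(k_2,-k_1)$, since convolutions commute. In the second, take a nonzero smooth even real function $\chi$ with compact support in $(-\pi,\pi)^2$, and define $w$ by
$$\sum_yw(y)e^{i\langle\omega,y\rangle}=i\chi(\omega)(\omega_2,-\omega_1),\qquad\omega\in[-\pi,\pi]^2.$$
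This field is real and summable, and (10) is immediate on each Fourier mode.

Put $\gamma=(\frac12-t)\pi/2$. In the first case, let $J$ be the support of $w$. In the second, let $J$ be a finite subset of the support such that
$$B\sum_{y\notin J}\|w(y)\|<\sin\gamma\sum_{y\in J}\|w(y)\|.$$
Place a number of disjoint translates $x+J$ in $\Omega$ that is proportional to $n$. Call a translate *blocked* if, for every $y\in J$, the angle between $e(\Theta(x+y))$ and $w(y)$ is less than $\gamma$. These events are independent and have probability $(\gamma/\pi)^{|J|}$. So for some $\delta>0$, at least $\delta n$ translates are blocked with probability tending to $1$.

Suppose that $u$ follows $\Theta$ on a blocked translate. Since $t\pi+\gamma=\pi/2-\gamma$,
$$\langle w(y),\nabla u(x+y)\rangle>\sin\gamma\,\|w(y)\|\,\|\nabla u(x+y)\|\quad\text{for all }y\in J.$$
In the first case this contradicts (10). In the second, it contradicts (10) unless $\|\nabla u\|<1$ somewhere on the translate. □

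## 4 Discussion, conclusion and future work

Below 45°, no amplitude and no other reconstruction method can reproduce a typical uniform orientation field. For the Fourier gradient, this bound and the associated loss of entropy are exact. By Proposition 4, the images that match the field above 45° need a ratio of largest to smallest gradient norm that is unbounded as $n$ grows. Our positive results therefore describe the limit of the model, and they do not give a method for synthesizing 8-bit images.

Three questions remain open.

- The image in Theorem 2 solves a system of $2n$ strict linear inequalities. We do not claim that it can be obtained from the Poisson reconstruction of [5] by varying $R\ge0$ alone. For that smaller family, 45° is only a lower bound.
- Below the threshold, we have not determined the largest fraction of pixels that can be followed when these pixels are chosen after seeing $\Theta$. Under $U$ with $t=1/8$, our results place it asymptotically between 80% and 99% for the Fourier gradient.
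- We do not know how fast the ratio of amplitudes has to grow for a fixed tolerance above 45°.

## Appendix A

### Proof of Lemma 2

The alternation between rows and columns used below is familiar from the study of product codes; see for instance [11].

*Proof.* We start with a fact in dimension one.

(∗) *If $f:\mathbb Z_\ell\to\mathbb R$ has at most $a$ nonzero values and $Df$ has at least $3a$ zeros, then $f=0$.*

Indeed, suppose that $f$ has $a'$ nonzero values, with $1\le a'\le a$. Its interpolant is a nonzero trigonometric polynomial of degree at most $\ell/2$, so it has at most $\ell$ zeros per period, counted with multiplicity. But it vanishes at $\ell-a'$ integers, and at least $3a-a'>a'$ of these zeros are multiple. This is a contradiction.

Let $S$ be a set of $k$ pixels. If $k>n/12$, the dimension is at most $2k\le24k^2/n$. So assume $k\le n/12$, and put $a=\lfloor2k/N\rfloor$ and $b=\lfloor2k/M\rfloor$.

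Call a row *light* if it contains at most $a$ points of $S$, and a column *light* if it contains at most $b$. At least half of the rows and half of the columns are light. Since $3a\le M/2$ and $3b\le N/2$, we can select $3b$ light rows and $3a$ light columns. Their crossings form a set $S_1$ with
$$|S_1|=9ab\le36k^2/n.$$

Call a row *heavy* if it contains more than $M/6$ points of $S$, and a column *heavy* if it contains more than $N/6$. The crossings of heavy rows with heavy columns form a set $S_2$ with
$$|S_2|\le(6k/M)(6k/N)=36k^2/n.$$

For a divergence-free field $w$ supported in $S$, put $G=\partial_1w_1=-\partial_2w_2$. We claim that if $G$ vanishes on $S_1\cup S_2$, then $G=0$.

On each selected row, $G$ has at least $3a$ zeros, so it vanishes on that row by (∗) applied to $w_1$. On each light column, $G$ now has at least $3b$ zeros, so it vanishes on that column by (∗) applied to $w_2$. Hence $G$ has at least $M/2$ zeros on every row, and (∗) shows that it vanishes on every row that is not heavy. Exchanging rows and columns, it also vanishes on every column that is not heavy. The remaining pixels are those of $S_2$, which proves the claim.

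Among the divergence-free fields supported in $S$, those with $G=0$ therefore form a subspace of codimension at most $72k^2/n$. For such a field, $Dw_1=0$ on every row and $Dw_2=0$ on every column.

The kernel of $D$ is spanned by the constant function when $\ell$ is odd, and by the indicators of the two parity classes when $\ell$ is even. In both cases it has a basis with disjoint supports, each of size at least $\ell/2$. The fields supported in $S$ with $G=0$ thus form a space of dimension at most $2k/M+2k/N\le4k/L$. □
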